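# A Short Proof of Asymptotic Normality in Varying Index Coefficient Models, with a Corrected Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Ma and Song (2013) states that the spline profile least squares estimator of the index parameters in a varying index coefficient model is root-$n$ consistent and asymptotically normal. We show by example that its covariance formula is incorrect, and we give a short, complete proof of the corrected theorem. The proof covers the global minimizer with unconstrained spline coefficients, errors with only a bounded conditional variance, and the whole original range $n^{1/(2q+2)}\ll N\ll n^{1/4}$ for the number of knots of splines of order $q\ge3$. We keep the original regularity conditions, with the smoothness condition on a projection transferred to the corrected projection. We add two conditions that the original argument uses without stating: identifiability with nonsingular information, and a finite fourth moment for the linear covariates. All uniform stochastic bounds come from one maximal inequality for classes of sets.

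**Some Key Words:** Index parameters, least favorable direction, polynomial splines, profile least squares, VC classes

**Short title:** A Short Proof for Varying Index Coefficient Models

## 1 Introduction

When the effect of a covariate depends on several other variables, a fully nonparametric description of the dependence is rarely practical. One compromise lets each regression coefficient be an unknown function of a linear combination of those variables. This gives the varying index coefficient model of Ma and Song (2013, 2015),

$$Y=\sum_{l=1}^d m_l(Z^{\mathrm T}\beta_l^0)X_l+\varepsilon,\qquad E(\varepsilon\mid Z,X)=0,\qquad \operatorname{Var}(\varepsilon\mid Z,X)=\sigma^2(Z,X),\tag{1}$$

where $Z\in R^p$, $p\ge2$, and $X=(X_1,\dots,X_d)^{\mathrm T}$. Taking $d=1$ and $X_1\equiv1$ gives the single-index model (Ichimura (1993)), and taking all $\beta_l^0$ equal gives the model of Xia and Li (1999).

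Theorem 1 of Ma and Song (2013) concerns the profile least squares estimator of $\beta^0$ based on splines. Its proof differentiates the profiled spline coefficients with respect to $\beta$. This calls for spectral and entrywise bounds on a B-spline Gram matrix, a sup-norm bound on its inverse, uniform rates for the fitted functions and their derivatives, and expansions of the profile gradient and Hessian. The proof of root-$n$ consistency is omitted, with a reference to Ichimura (1993).

Other treatments exist for related models. Wang and Yang (2009) also differentiate a spline profile criterion, in the single-index case. Zhao et al. (2017) use orthogonalization for spline quantile regression with a common index. Ding and Nan (2011) give a general theorem for joint sieve estimators, whose hypotheses include a convergence rate, stochastic equicontinuity and a second-order expansion. Kuchibhotla and Patra (2020) establish such properties for smoothing splines in the single-index model.

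Our proof, which includes consistency, rests on one observation. Even when the indices are free to move, the level sets of the fitted functions form a Vapnik–Chervonenkis (VC) class of dimension $O(N)$, and this drops to $O(1)$ on a single knot interval. One maximal inequality then gives consistency, the rate of convergence, and every stochastic remainder in the first-order condition. We need no spline basis, no inverse Gram matrix, no derivative of the profiled coefficients and no Hessian.

The individual devices have precedents. Perturbing a joint minimizer in an approximately least favorable direction is standard; see Murphy and van der Vaart (2000) and Ding and Nan (2011), whose argument is the closest to our last step. Comparing empirical and theoretical norms follows Huang (1998), and truncating the fit to prove consistency follows Györfi et al. (2002). Our count of level sets is of the kind used by Bartlett et al. (1998).

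The theorem cannot be proved exactly as printed, because its covariance formula is false in general. It projects $Z$ onto the nuisance space, whereas one must project the whole gradient of the regression function, as Ahmad et al. (2005) do with the linear regressors of a partially linear varying coefficient model. We prove the corrected statement, and Section A.1 lists every difference in the hypotheses. All our comments refer to the 2013 working paper; we make no claim about the journal version.

Section 2 defines the estimator and states the theorem. Section 3 gives the counterexample, and Section 4 discusses the scope of the result. The conditions and proofs are in the Appendix.

## 2 Profile Least Squares Estimation

We observe $n$ independent copies of $(Y,Z,X)$, with law $P$ and empirical measure $P_n$. The parameter $\beta=(\beta_1^{\mathrm T},\dots,\beta_d^{\mathrm T})^{\mathrm T}$ ranges over the set $\Theta$ on which each $\beta_l$ is a unit vector with positive first coordinate, and $\beta^0\in\Theta$. Deleting these first coordinates gives the free parameter $\beta_{-1}\in R^{d(p-1)}$, with blocks $\beta_{l,-1}$. Let $J_l=\partial\beta_l/\partial\beta_{l,-1}^{\mathrm T}$, evaluated at $\beta_l^0$. Its columns form a basis of the orthogonal complement of $\beta_l^0$. Put $U_l=Z^{\mathrm T}\beta_l^0$.

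Let $[a,b]$ be the range of the indices. Knots $a=\xi_0<\dots<\xi_{N+1}=b$ partition it into intervals $I_0,\dots,I_N$ whose lengths lie between two positive constant multiples of $1/N$. Let $\mathcal G_n$ be the splines of order $q\ge3$ on these knots, set to zero outside $[a,b]$. For a vector $g=(g_1,\dots,g_d)$ of univariate functions, write

$$g[\beta]=\{g_1(Z^{\mathrm T}\beta_1),\dots,g_d(Z^{\mathrm T}\beta_d)\}^{\mathrm T},$$

so that (1) reads $Y=X^{\mathrm T}m[\beta^0]+\varepsilon$. Minimizing first over splines and then over $\beta$ is the same as minimizing jointly. The profile estimator is therefore the first component of

$$(\hat\beta,\hat m)\in\mathop{\arg\min}_{\beta\in\Theta,\ g\in\mathcal G_n^d}P_n\big(Y-X^{\mathrm T}g[\beta]\big)^2.\tag{2}$$

The nuisance space $\mathcal M=\{X^{\mathrm T}g[\beta^0]:Eg_l(U_l)^2<\infty\text{ for all }l\}$ is closed in $L_2(P)$ by Condition (C4). Let $\Pi$ be the orthogonal projection onto $\mathcal M$, applied to vectors coordinatewise. With $A^{\otimes2}=AA^{\mathrm T}$, define

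$$G=\big\{m_l'(U_l)X_lJ_l^{\mathrm T}Z\big\}_{l=1}^d\in R^{d(p-1)},\qquad \Psi=G-\Pi G,\qquad H=E\Psi^{\otimes2}.\tag{3}$$

**Theorem 1.** *Assume Conditions (C1)–(C7) in the Appendix, $nN^{-4}\to\infty$ and $nN^{-2q-2}\to0$. Then the minimum in (2) is attained with probability tending to one, and every measurable minimizer satisfies:*

*(i) (consistency) $|\hat\beta_{-1}-\beta^0_{-1}|=O_p(n^{-1/2})$;*

*(ii) (asymptotic normality)*

$$\sqrt n\,(\hat\beta_{-1}-\beta^0_{-1})=\Big(n^{-1}\sum_{i=1}^n\Psi_i^{\otimes2}\Big)^{-1}n^{-1/2}\sum_{i=1}^n\varepsilon_i\Psi_i+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\Sigma),$$

*where $\Sigma=H^{-1}E\{\sigma^2(Z,X)\Psi^{\otimes2}\}H^{-1}$.*

**Remark 1.** Ma and Song (2013) state the same conclusions with $\Psi$ replaced by

$$\Phi=\big\{m_l'(U_l)X_lJ_l^{\mathrm T}(Z-\Pi Z)\big\}_{l=1}^d.$$

The discrepancy enters in the proof of their Lemma A.3, where the projection of the product of $m_l'(U_l)X_l$ and $Z$ is replaced by the product of the two projections. In the single-index model, $\Pi$ is conditional expectation given the index, and then $\Phi=\Psi$.

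**Remark 2.** Under the conditions of Theorem 1, suppose that $\sigma^2(Z,X)>0$ almost surely and that $M=E\Phi^{\otimes2}$ is finite and nonsingular. Then the printed expansion holds if and only if $\Phi=\Psi$ almost surely. Indeed, if both expansions hold, then $n^{-1/2}\sum_i\varepsilon_i(M^{-1}\Phi_i-H^{-1}\Psi_i)=o_p(1)$, which forces $M^{-1}\Phi=H^{-1}\Psi$. Taking second moments gives $M=H$, and hence $\Phi=\Psi$.

## 3 A Counterexample

Take $d=1$, $p=3$, $\beta^0=(1,0,0)^{\mathrm T}$ and $m(u)=u$. Let $Z$ have density $1+z_2/2$ with respect to the uniform law on the unit sphere. Let $X=\pm1$ with equal probabilities and $\varepsilon\sim\mathcal N(0,1)$, with $Z$, $X$ and $\varepsilon$ independent.

Under the uniform law, $Z^{\mathrm T}v$ is uniform on $[-1,1]$ for every unit vector $v$, and $E(Z\mid Z^{\mathrm T}v=u)=uv$. Under our law, $Z^{\mathrm T}v$ therefore has density $(1+v_2u/2)/2$ on $[-1,1]$. Thus (C1)–(C4) and (C6) hold.

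To check (C7b), suppose that $g_k(Z^{\mathrm T}v_k)\to Z_1$ in probability, with $v_k\in\Theta$. After truncating $g_k$ at $\pm1$, the convergence holds in mean square under the uniform law. That mean squared error is at least $(1-v_{k1}^2)/3$, so $v_k\to\beta^0$.

Here $G=X(Z_2,Z_3)^{\mathrm T}$ and $EG^{\otimes2}=\operatorname{diag}(1/3,1/3)$. Averaging over the circles on which $Z_1$ is constant gives $\Pi G=X\{(1-Z_1^2)/4,\ 0\}^{\mathrm T}$. Since $E(1-Z_1^2)^2=8/15$, we get $H=\operatorname{diag}(3/10,1/3)$. Hence (C5) and (C7a) hold, and

$$\Sigma=\operatorname{diag}(10/3,\ 3).$$

On the other hand, $\Pi Z=0$ because $X$ is centered and independent of $Z$. All of Ma and Song's conditions therefore hold, $\Phi=G$, and their formula gives $\operatorname{diag}(3,3)$.

The contradiction does not depend on our theorem. Multiplying the $i$th residual by $X_i$ leaves the criterion unchanged and turns the data into a single-index sample with standard normal errors. For that sample their own formula gives $\operatorname{diag}(10/3,3)$.

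## 4 Discussion

The proof also gives the rate $O_p(\sqrt{N/n}+N^{-q})$ for $\hat m_l$ in $L_2[a,b]$. We do not revisit the uniform rates or the backfitting results of Ma and Song (2013). Like them, we work with a fixed interval and fixed knots, so knots that are rescaled with $\beta$ or with the data are not covered.

The correction affects inference, since the printed formula understates a variance in Section 3. The centering $Z-\Pi Z$ also appears in the quantile regression version of the model studied by Li and Lv (2018), where it may deserve a second look.

## Appendix

### A.1 Assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2(P)$ norm, and $\|\cdot\|_2$ for the $L_2[a,b]$ norm. The norm $\|\cdot\|_\infty$ is the supremum over $[a,b]$ or over the support of the covariates, as appropriate. In $Pf$ and $\|f\|$, any estimates appearing in $f$ are held fixed. The positive constants $c$ and $C$ do not depend on $n$.

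(C1) $Z$ has compact support. For each $l$ and all unit vectors $\beta_l$ near $\beta_l^0$, the index $Z^{\mathrm T}\beta_l$ has support $[a,b]$. Its density is Lipschitz and bounded away from zero there, with constants not depending on $\beta_l$.

(C2) Each $m_l$ has $q$ continuous derivatives on $[a,b]$.

(C3) $\sigma^2(Z,X)\le C$.

(C4) The eigenvalues of $E(XX^{\mathrm T}\mid Z)$ lie in $[c,C]$.

(C5) Each coordinate of $\Pi G$ equals $X^{\mathrm T}h[\beta^0]$ for some vector $h$ of Lipschitz functions.

(C6) $E|X|^4<\infty$.

(C7) (a) $H$ is nonsingular. (b) If $\beta^{(k)}\in\Theta$ and $X^{\mathrm T}g^{(k)}[\beta^{(k)}]\to X^{\mathrm T}m[\beta^0]$ in probability for some measurable $g^{(k)}$, then $\beta^{(k)}\to\beta^0$.

Conditions (C1)–(C4) are those of Ma and Song (2013), who normalize $[a,b]$ to $[0,1]$. We read the constants in their (C1) as uniform over the neighborhood. Their (C5) asks for continuously differentiable coefficients in $\Pi Z$. Ours concerns the corrected projection, and it follows from theirs in the single-index model.

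Conditions (C6) and (C7) are not on their list. Moments of $X$ are used there tacitly: $\Phi$ is quadratic in $X$, and their Lemma A.1 applies Bernstein's inequality to terms containing $X_lX_{l'}$. Some identification condition is unavoidable, since (C1)–(C5) allow $m_l\equiv0$, in which case the data say nothing about $\beta_l^0$. Condition (C7a) is needed to define $\Sigma$, and (C7b) is qualitative and carries no rate. Section A.3 gives a simple sufficient condition for both.

### A.2 Proof of Theorem 1

We use three textbook facts.

**(F1)** If $1\le k\le q$ and $\phi^{(k-1)}$ is Lipschitz on $[a,b]$, then some $\phi^*\in\mathcal G_n$ satisfies $\|(\phi-\phi^*)^{(j)}\|_\infty\le CN^{j-k}$ for $0\le j<k$ (Schumaker (2007), Section 6.4).

**(F2)** Let $1\le V\le k$. As $y$ ranges over a subspace of $R^k$ of dimension at most $V$, the set $\{i:y_i>0\}$ takes at most $(ek/V)^V$ values (Györfi et al. (2002), Theorems 9.3 and 9.5).

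**(F3)** If $EW^2<\infty$ and $\mathcal C$ is a class of sets of VC dimension at most $V$, where $V\ge1$, then

$$E\sup_{A\in\mathcal C}|(P_n-P)W1_A|^2\le C\,V\,EW^2/n$$

with a universal $C$ (van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1). Our classes are measurably indexed by Euclidean parameters, which meets the measurability requirement of this result.

Also, let $s$ be a polynomial of degree less than $q$ on each $I_j$. Rescaling each interval to $[0,1]$, where all norms on such polynomials are equivalent, gives

$$\|s\|_\infty^2\le\sum_j\sup_{I_j}s^2\le CN\|s\|_2^2,\qquad \|s'\|_2\le CN\|s\|_2.\tag{A.1}$$

Fix a finite-dimensional space $\mathcal F$ of measurable functions of $(z,x)$ that contains the constants. Let $\mathcal D_n$ consist of all functions

$$\phi(z,x)+\sum_{l=1}^d\sum_{j=0}^N1(z^{\mathrm T}\beta_l\in I_j)\,\pi_{lj}(z,x),$$

where $\phi\in\mathcal F$, $\beta_l\in R^p$ and the $\pi_{lj}$ are polynomials of degree at most $q$, together with their truncations to intervals $[-K,K]$.

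**Lemma A.1.** *Let $EW^2<\infty$ and let $Z$ be bounded.*

*(a) Uniformly over bounded $D_1,D_2\in\mathcal D_n$,*

$$|(P_n-P)WD_1D_2|\le O_p(\sqrt{N/n})\,\|D_1\|_\infty\|D_2\|_\infty.$$

*(b) Uniformly over $|\beta_l-\beta_l^0|\le1/N$ and over $s$ as in (A.1), set to zero outside $[a,b]$,*

$$|(P_n-P)Ws(Z^{\mathrm T}\beta_l)|\le O_p(\sqrt{N/n})\,\|s\|_2.$$

*Proof.* (a) We count the subsets of $k$ points $(z_i,x_i)$ cut out by the level sets $\{D>t\}$, $D\in\mathcal D_n$. Truncation creates no new level sets, so we may ignore it.

The vector of all the numbers $\pm(z_i^{\mathrm T}\beta_l-\xi_j)$ lies in a space of dimension at most $dp+1$. By (F2), the indices $z_i^{\mathrm T}\beta_l$ can be allocated to the knot intervals in at most $(kN)^C$ ways. For a given allocation, the vector $\{D(z_i,x_i)-t\}_{i\le k}$ lies in a space of dimension at most $V=CN$. So at most $(kN)^C(ek/V)^V$ subsets are cut out.

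The class $\mathcal C$ of intersections of two level sets cuts out at most the square of this number. The square is less than $2^k$ when $k$ is a large enough multiple of $N$, so $\mathcal C$ has VC dimension $O(N)$.

If $\|D\|_\infty=K$, then $D=\int_{-K}^K\{1(D>t)-\tfrac12\}\,dt$. Applying this to both factors gives

$$|(P_n-P)WD_1D_2|\le9\|D_1\|_\infty\|D_2\|_\infty\sup_{A\in\mathcal C}|(P_n-P)W1_A|,$$

and (F3) proves (a).

(b) If $Z^{\mathrm T}\beta_l\in I_j$, then $|U_l-\xi_j|\le C/N$. Put $W_j=W1(|U_l-\xi_j|\le C/N)$, which does not depend on $\beta_l$. Then

$$Ws(Z^{\mathrm T}\beta_l)=\sum_jW_j\,(s1_{I_j})(Z^{\mathrm T}\beta_l),\qquad\sum_jW_j^2\le CW^2.$$

The $j$th term involves one interval in place of $N+1$, so the argument of (a) applies to it with bounded VC dimension. Its centered empirical mean is therefore at most $\Delta_j\sup_{I_j}|s|$ in absolute value, where $\Delta_j$ does not depend on $(s,\beta_l)$ and $E\Delta_j^2\le C\,EW_j^2/n$. Thus $\sum_j\Delta_j^2=O_p(1/n)$, and the Cauchy–Schwarz inequality with (A.1) proves (b). ∎

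The second lemma involves no data. It says that no choice of link function can compensate for a small error in the index.

**Lemma A.2.** *Assume (C1), (C2), (C4) and (C7a). For each $l$, all unit vectors $\beta_l$ near $\beta_l^0$ and all $g\in L_2[a,b]$,*

$$\|g(Z^{\mathrm T}\beta_l)-m_l(U_l)\|\ge c\,|\beta_l-\beta_l^0|.$$

*Proof.* Suppose not. Then there are unit vectors $v_k\to\beta_l^0$ and functions $g_k$ with $\|g_k(Z^{\mathrm T}v_k)-m_l(U_l)\|=o(t_k)$, where $t_k=|v_k-\beta_l^0|>0$. Along a subsequence, $(v_k-\beta_l^0)/t_k$ tends to a unit vector orthogonal to $\beta_l^0$, which we write as $J_lw$ with $w\ne0$. The functions $\gamma_k=(m_l-g_k)/t_k$ then satisfy

$$\gamma_k(Z^{\mathrm T}v_k)\to m_l'(U_l)Z^{\mathrm T}J_lw\quad\text{in }L_2(P).\tag{A.2}$$

By (C1) they are bounded in $L_2[a,b]$, so a further subsequence has a weak limit $\gamma$. It suffices to show that the limit in (A.2) equals $\gamma(U_l)$. For then $X_lm_l'(U_l)Z^{\mathrm T}J_lw\in\mathcal M$, so a nontrivial linear combination of the coordinates of $\Psi$ vanishes, contrary to (C7a).

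Let $\varphi$ be the characteristic function of $Z$, and let $f_v$ be the density of $Z^{\mathrm T}v$. By (C1) and integration by parts, $|\varphi(tv)|\le C/|t|$ for unit $v$ near $\beta_l^0$. Fix $\omega\in R^p$. The function

$$\mu_v(u)=E(e^{i\omega^{\mathrm T}Z}\mid Z^{\mathrm T}v=u)f_v(u)$$

has Fourier transform $t\mapsto\varphi(\omega+tv)$, which is continuous in $v$. Since $\omega+tv=t(v+\omega/t)$, this transform is bounded by $C_\omega/(1+|t|)$ for all $v$ in a smaller neighborhood of $\beta_l^0$. Dominated convergence and Plancherel's theorem give $\mu_{v_k}\to\mu_{\beta_l^0}$ in $L_2[a,b]$. Consequently

$$Ee^{i\omega^{\mathrm T}Z}\gamma_k(Z^{\mathrm T}v_k)=\int\gamma_k\mu_{v_k}\ \to\ \int\gamma\mu_{\beta_l^0}=Ee^{i\omega^{\mathrm T}Z}\gamma(U_l).$$

As $\omega$ is arbitrary, uniqueness of Fourier transforms identifies the limit in (A.2) as $\gamma(U_l)$. ∎

**Proof of Theorem 1.** Put $r=\sqrt{N/n}+N^{-q}$ and $\eta=Nr+N^{-1}$. The assumptions $N^2=o(\sqrt n)$ and $N^{-q-1}=o(n^{-1/2})$ give

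$$N^{3/2}r\to0,\qquad r\eta\le\frac{2N^2}{n}+2N^{1-2q}+\frac1{\sqrt{nN}}+N^{-q-1}=o(n^{-1/2}).\tag{A.3}$$

Let $m^*$ approximate $m$ as in (F1) with $k=q$, and define

$$\delta=\hat\beta_{-1}-\beta^0_{-1},\qquad s=\hat m-m^*,\qquad D=\hat m[\hat\beta]-m[\beta^0],\qquad F=X^{\mathrm T}D.$$

Each coordinate of $\Psi$ has the form $X^{\mathrm T}\psi(Z)$, with $\psi$ displayed in Step 3. Let $\mathcal F$ be spanned by $1$, by $X^{\mathrm T}m[\beta^0]$, and by the components of $m[\beta^0]$ and of these vectors $\psi$. Every function to which we apply Lemma A.1(a) then belongs to $\mathcal D_n$. The weights $W$ will be $1$, $\varepsilon$, $\varepsilon X_l$, $\varepsilon X_lZ_j$ and $X_lX_{l'}$, all square integrable by (C3) and (C6).

The minimizer fits at least as well as $(\beta^0,m^*)$. The nonrandom function $F^*=X^{\mathrm T}(m^*-m)[\beta^0]$ satisfies $\|F^*\|\le CN^{-q}$. Markov's and Chebyshev's inequalities therefore give

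$$P_n(\varepsilon-F)^2\le P_n(\varepsilon-F^*)^2=P_n\varepsilon^2+O_p(r^2).\tag{A.4}$$

*Step 1: consistency.* Fix $K\ge1$ and let $F_K$ be $F$ truncated to $[-K,K]$. Then

$$(\varepsilon-F_K)^2\le(\varepsilon-F)^2+\varepsilon^21(|\varepsilon|>K).$$

Indeed, when $F>K$, the first term on the right suffices if $\varepsilon\le K$, and the second suffices if $\varepsilon>K$. The case $F<-K$ is symmetric. With (A.4), this gives

$$P_nF_K^2-2P_n\varepsilon F_K\le P\varepsilon^21(|\varepsilon|>K)+o_p(1).$$

By Lemma A.1(a), the left side is $PF_K^2+o_p(1)$. Since $F_K^2\ge\min(1,F^2)$ and $K$ is arbitrary, $P\min(1,F^2)=o_p(1)$. Condition (C7b) now gives $\delta=o_p(1)$. From here on we may assume that $\hat\beta$ lies in the neighborhoods of (C1) and Lemma A.2, and that $|\delta|\le|\hat\beta-\beta^0|\le C|\delta|$.

*Step 2: the rate.* Let $\rho=|\delta|+\|s\|_2+N^{-q}$. We have

$$D=s[\hat\beta]+R_1,\qquad R_1=m^*[\hat\beta]-m[\beta^0],\qquad\|R_1\|_\infty\le C(|\delta|+N^{-q}).\tag{A.5}$$

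By (C1), $\|s[\hat\beta]\|$ lies between two constant multiples of $\|s\|_2$, and Lemma A.2 gives $|\delta|\le C\|D\|$. Together with (A.1), these facts yield

$$\|D\|\le C\rho,\qquad\|D\|_\infty\le C\sqrt N\rho,\qquad\rho\le C(\|D\|+N^{-q}).\tag{A.6}$$

By (C4) and (A.6), $\rho^2\le C(PF^2+r^2)$. Lemma A.1(a) gives $|(P_n-P)F^2|\le O_p(Nr)\rho^2=o_p(1)\rho^2$. Finally, (A.4) says that $P_nF^2\le2P_n\varepsilon F+O_p(r^2)$. Combining these three bounds,

$$\rho^2\le O_p(1)\,\big(|P_n\varepsilon F|+r^2\big).\tag{A.7}$$

We use (A.7) twice. First, Lemma A.1(a) gives $|P_n\varepsilon F|\le O_p(\sqrt Nr)\rho$, so $\rho=O_p(\sqrt Nr)$. By (A.3) this is $o_p(1/N)$, which makes Lemma A.1(b) available. Applying part (b) to $s[\hat\beta]$ and part (a) to $R_1$ in (A.5) improves the bound to $|P_n\varepsilon F|\le O_p(r)\rho$. Hence, by (A.7), (A.1) and (A.3),

$$\rho=O_p(r),\qquad\|s'\|_2=O_p(Nr),\qquad\|s'\|_\infty=O_p(N^{3/2}r)=o_p(1).\tag{A.8}$$

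So far we have used only (A.4), and the bounds hold uniformly over all pairs that fit at least as well as $(\beta^0,m^*)$. With probability tending to one, these pairs therefore lie in a compact subset of $\Theta\times\mathcal G_n^d$ on which the criterion is continuous. This proves that the minimum is attained.

*Step 3: the first-order condition.* Fix a coordinate $k$ of $\beta_{-1}$, lying in block $l$. Let $v$ and $\hat v$ be the derivatives of $\beta_l$ with respect to that coordinate at $\beta^0$ and at $\hat\beta$. By (C5) and (F1), $\Pi G_k=X^{\mathrm T}h[\beta^0]$, and $\|h-h^*\|_\infty\le C/N$ for some $h^*\in\mathcal G_n^d$. With $e_l$ the $l$th unit vector of $R^d$, put

$$\psi=m_l'(U_l)(Z^{\mathrm T}v)\,e_l-h[\beta^0],\qquad\hat\psi=\hat m_l'(Z^{\mathrm T}\hat\beta_l)(Z^{\mathrm T}\hat v)\,e_l-h^*[\hat\beta],$$

so that $\Psi_k=X^{\mathrm T}\psi$.

Add $t$ to the $k$th coordinate of $\hat\beta_{-1}$, and replace $\hat m$ by $\hat m-th^*$. The criterion in (2) is differentiable along this path and minimal at $t=0$, so

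$$P_n\,\varepsilon X^{\mathrm T}\hat\psi=P_n\,FX^{\mathrm T}\hat\psi.\tag{A.9}$$

Because $m_l'$ and $h$ are Lipschitz and $|\hat v-v|\le C|\delta|$, (F1) gives

$$\hat\psi-\psi=s_l'(Z^{\mathrm T}\hat\beta_l)(Z^{\mathrm T}\hat v)\,e_l+R_2,\qquad\|R_2\|_\infty\le C(|\delta|+N^{-1}).\tag{A.10}$$

By (A.8), it follows that $\|\hat\psi-\psi\|=O_p(\eta)$ and $\|\hat\psi\|_\infty=O_p(1)$. We obtain

$$P_n\,\varepsilon X^{\mathrm T}(\hat\psi-\psi)=O_p(r\eta),\qquad(P_n-P)FX^{\mathrm T}\hat\psi=O_p(\sqrt Nr^2),\qquad P\,FX^{\mathrm T}(\hat\psi-\psi)=O_p(r\eta).$$

The first bound applies Lemma A.1(b) and (a) to the two terms of (A.10). The second is Lemma A.1(a) with (A.6). The third is the Cauchy–Schwarz inequality with (C4) and (A.6). Since $\sqrt Nr\le\eta$, all three are $o_p(n^{-1/2})$ by (A.3), and (A.9) becomes

$$P_n\,\varepsilon\Psi_k=P\,F\Psi_k+o_p(n^{-1/2}).$$

Now write

$$F=X^{\mathrm T}(\hat m-m)[\beta^0]+X^{\mathrm T}\big(\hat m[\hat\beta]-\hat m[\beta^0]\big).$$

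The first term lies in $\mathcal M$ and so is orthogonal to $\Psi$. By (A.8) and (F1), $\|\hat m'-m'\|_\infty=o_p(1)$. The mean value theorem then shows that the second term differs from $G^{\mathrm T}\delta$ by at most $o_p(1)|\delta||X|$, uniformly in $Z$. Since $P\Psi G^{\mathrm T}=H$,

$$H\delta=P_n\,\varepsilon\Psi+o_p(1)|\delta|+o_p(n^{-1/2}).$$

The vector $\varepsilon\Psi$ has mean zero and finite variance, and $H$ is nonsingular. This gives (i), and then $\sqrt n\,\delta=H^{-1}\sqrt n\,P_n\varepsilon\Psi+o_p(1)$. The law of large numbers for $P_n\Psi^{\otimes2}$ and the central limit theorem give (ii). ∎

### A.3 A Sufficient Condition for (C7)

This section is not used in the proof of Theorem 1.

**Proposition A.1.** *Assume (C1), (C2) and (C4). Suppose that for each $l$ there is an open ball on which the law of $Z$ is at least a positive multiple of Lebesgue measure and $m_l(z^{\mathrm T}\beta_l^0)$ is not constant. Then (C7) holds.*

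*Proof.* Suppose that $w^{\mathrm T}\Psi=0$, where $w$ has blocks $w_l$. By (C4), each $m_l'(U_l)Z^{\mathrm T}J_lw_l$ is almost surely a function of $U_l$. Now $m_l'(z^{\mathrm T}\beta_l^0)\ne0$ on an open part of the ball, and $J_lw_l$ is orthogonal to $\beta_l^0$. Fubini's theorem forces $w_l=0$, which proves (a).

For (b), let $\kappa(Z)=\min_{|v|=1}E[\min\{1,(X^{\mathrm T}v)^2\}\mid Z]$, which is positive by (C4) and compactness. For every vector function $D$ of $Z$,

$$E\min\{1,(X^{\mathrm T}D)^2\}\ge E\{\kappa(Z)\min(1,|D|^2)\}.$$

The convergence in (C7b) therefore implies that $g_l^{(k)}(z^{\mathrm T}\beta_l^{(k)})\to m_l(z^{\mathrm T}\beta_l^0)$ in Lebesgue measure on the ball.

Suppose that a subsequence of $\beta_l^{(k)}$ has a limit other than $\beta_l^0$. The sign constraint excludes $-\beta_l^0$, so we can choose $v_k\perp\beta_l^{(k)}$ with $v_k\to v$ and $v^{\mathrm T}\beta_l^0\ne0$. The approximating functions are invariant under translation along $v_k$. Their continuous limit is therefore invariant along $v$ within the ball, so $m_l'(z^{\mathrm T}\beta_l^0)=0$ throughout the ball. This is a contradiction. ∎
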